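\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsfonts}
\newcommand{\Si}{\Gamma_n}
\newcommand{\Ef}{\Gamma^*_n}
\newcommand{\Cef}{\overline{\Gamma}^*_n}
\newcommand{\Gsi}{\Phi_G}
\newcommand{\Gef}{\Phi^*_G}
\newcommand{\Cgef}{\overline{\Phi}^*_G}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\condmid}{\,|\,}
\newcommand{\GF}{\mathrm{GF}}
\newcommand{\PGL}{\mathrm{PGL}}
\newcommand{\PSL}{\mathrm{PSL}}
\newcommand{\AGL}{\mathrm{AGL}}
\newcommand{\PGaL}{\mathrm{P\Gamma L}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Entropy Functions Averaged over\\ a Permutation Group}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
A permutation group $G$ acting on $n$ random variables defines an
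averaged entropy region, in which each joint entropy is replaced by its
mean over an orbit of $G$. For the symmetric group, the closure of this
region is known to be described by the Shannon-type inequalities. The
groups with this property have been classified for $n\le 7$. We
classify them for every $n\ge 8$: they are the set-transitive groups,
the groups that fix one variable and are set-transitive on the others,
and a single exception, $\PGL_2(7)$ on eight variables. For every other
group of degree at least eight, a conditional form of the Zhang--Yeung
inequality cuts off part of the averaged Shannon region.
\end{abstract}

\section{Introduction}
Let $\mathbf{X}=(X_1,\ldots,X_n)$ be a discrete random vector and let
$\cN=\{1,\ldots,n\}$. The entropy function of $\mathbf{X}$ lists the
joint entropies $H(X_\alpha)$, in bits, for the non-empty sets
$\alpha\subseteq\cN$. These functions form a region
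$\Ef\subseteq\mathbb{R}^{2^n-1}$. Its closure $\Cef$ is a convex cone
\cite{ZY97}, whose members are called almost entropic. For any vector
$\mathbf{H}=(H_\alpha)$ we put $H_\emptyset=0$ and
\[
I(\alpha;\beta\condmid\kappa)=H_{\alpha\cup\kappa}+H_{\beta\cup\kappa}
-H_{\alpha\cup\beta\cup\kappa}-H_\kappa .
\]
We often omit braces and union signs, so that $\kappa ab$ means
$\kappa\cup\{a,b\}$. The Shannon-type inequalities define an outer bound
$\Si$ on $\Cef$. They are generated by \cite{Y97}
\begin{gather}
\label{eq:mono}
H_\alpha\le H_\beta,\quad \alpha\subseteq\beta,\\
\label{eq:sub}
I(a;b\condmid\kappa)\ge0,\quad a\ne b,\quad a,b\notin\kappa .
\end{gather}
For $n\ge4$ this bound is not tight, because almost entropic vectors
also satisfy
\begin{equation}
\label{eq:ZY}
\begin{split}
2I(c;d\condmid\kappa)\le{}& I(a;b\condmid\kappa)+I(a;cd\condmid\kappa)\\
&+3I(c;d\condmid\kappa a)+I(c;d\condmid\kappa b)
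\end{split}
\end{equation}
for distinct $a,b,c,d\notin\kappa$. The case $\kappa=\emptyset$ is the
inequality of Zhang and Yeung \cite{ZY98}. The general case follows by
conditioning on each value of $X_\kappa$ and taking the mean.

Chen, He, Jiang and Wang \cite{CHJW09} proved that the gap between
$\Cef$ and $\Si$ disappears when one averages over all sets of each
size. These classes of sets are the orbits of the symmetric group $S_n$.
A smaller group retains more information about $\mathbf{X}$, and we ask
for which groups the gap still disappears.

\begin{definition}
For a group $G\le S_n$, the $G$-average of
$\mathbf{H}\in\mathbb{R}^{2^n-1}$ is the vector $\Psi_G(\mathbf{H})$
with entries
\begin{equation}
\Psi_G(\mathbf{H})_\alpha\triangleq\frac1{|G|}\sum_{\sigma\in G}H_{\sigma(\alpha)} .
\end{equation}
Put $\Gef\triangleq\Psi_G(\Ef)$ and $\Gsi\triangleq\Psi_G(\Si)$, and let
$\Cgef$ be the closure of $\Gef$.
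\end{definition}

The map $\Psi_G$ is a linear projection onto the $G$-invariant vectors,
and $\Si$ and $\Cef$ are closed convex cones preserved by $G$. Hence
$\Gsi$ and $\Cgef$ are the sets of $G$-invariant members of $\Si$ and
$\Cef$, respectively.

The theorem of \cite{CHJW09} is the equality $\Cgef=\Gsi$ for $G=S_n$.
Chen and Yeung \cite{CY16} considered the group of all permutations that
preserve each block of a partition of $\cN$. For $n\ge4$, they showed
that equality holds exactly when there is one block, or there are two
blocks and one is a singleton. Apte, Chen and Walsh \cite{ACW16} settled
all groups of degrees four and five, and showed that equality fails for
the cyclic and dihedral groups of degree at least six. Li, Liu and Chen
\cite{LLC24} settled degrees six and seven by computer enumeration of
subgroups and extreme rays.\footnote{The regions in \cite{CY16,LLC24}
are defined as closures of the sets of invariant members of $\Ef$. This
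gives $\Cgef$ again, since the interior of $\Cef$ lies in $\Ef$
\cite{M07} and contains invariant vectors.}

In this paper we settle all remaining degrees. A permutation group is
\emph{set-transitive} if any two subsets of equal size lie in one orbit.

\vspace{2mm}
\begin{theorem}
\label{thm:main}
Let $n\ge8$ and $G\le S_n$. The following are equivalent.
\begin{itemize}
\item[(a)] $\Cgef=\Gsi$.
\item[(b)] Every member of $\Gsi$ satisfies all instances of
\eqref{eq:ZY}.
\item[(c)] $G$ is set-transitive; or $G$ fixes a point and is
set-transitive on the other $n-1$ points; or $n=8$ and, after
relabelling, $G$ is $\PGL_2(7)$ acting on the projective line over
$\GF(7)$.
\end{itemize}
\end{theorem}
\vspace{2mm}

By Beaumont and Peterson \cite{BP55}, the set-transitive groups of
degree at least seven are the symmetric groups, the alternating groups,
and $\PGL_2(8)$ and $\PGaL_2(8)$ on nine points. The groups in (c) are
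therefore $S_n$, $A_n$, their point stabilizers $S_{n-1}$, $A_{n-1}$,
and five others:
\begin{align*}
n=8:&\quad \PGL_2(7);\\
n=9:&\quad \PGL_2(8),\ \PGaL_2(8);\\
n=10:&\quad \PGL_2(8),\ \PGaL_2(8)\ \text{with a fixed point}.
\end{align*}

Section~\ref{sec:proof} contains the proof.

\section{Proof of the Theorem}
\label{sec:proof}
Since \eqref{eq:ZY} holds on $\Cef$, (a) implies (b). To pass from (b)
to (c), we turn (b) into a condition on graphs and determine the regular
graphs that meet it. We then derive (a) from (c) by constructing codes.

\subsection{From Inequalities to Graphs}

\begin{definition}
Let $2\le k\le n-2$ and let $\cF$ be a family of $k$-subsets of $\cN$.
The vector $\mathbf{V}^{\cF}$ is given by
\begin{equation}
V^{\cF}_\alpha=
\begin{cases}
2k-1,&\alpha\in\cF,\\
2\min(|\alpha|,k),&\alpha\notin\cF .
\end{cases}
\end{equation}
For a $(k-2)$-set $\kappa$, the \emph{link} of $\cF$ at $\kappa$ is the
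graph on $\cN\setminus\kappa$ in which $ab$ is an edge if and only if
$\kappa ab\in\cF$. A graph is \emph{admissible} if no four of its
vertices span exactly one edge or exactly five edges. The group $G$ is
\emph{admissible} if all links of all $G$-invariant families of
$k$-sets, $2\le k\le n-2$, are admissible.
\end{definition}

The complement of an admissible graph is admissible. The next lemma is
the general form of a test used for individual groups in \cite{LLC24}.
Its four-variable pattern comes from the V\'amos matroid and is also the
obstruction used in \cite{CY16}.

\begin{lemma}
\label{lem:test}
If (b) holds, then $G$ is admissible.
\end{lemma}

\begin{IEEEproof}
We first check that $\mathbf{V}^{\cF}\in\Si$ for every $\cF$. Condition
\eqref{eq:mono} is clear. For the vector with entries
$2\min(|\alpha|,k)$, the left side of \eqref{eq:sub} is $2$ if
$|\kappa|=k-1$ and $0$ otherwise. Subtracting $1$ on $\cF$ lowers it by
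at most $2$ in the first case and does not lower it in the second. So
\eqref{eq:sub} holds.

Suppose that $G$ is not admissible. Passing to the complementary family
of $k$-sets if necessary, we find an invariant family $\cF$, a set
$\kappa$, and vertices $a,b,c,d$ that span five edges of the link at
$\kappa$. Let $ab$ be the missing edge. For non-empty
$\beta\subseteq\{a,b,c,d\}$, the difference
$V^{\cF}_{\kappa\cup\beta}-V^{\cF}_\kappa$ is $2$ on singletons, $3$ on
pairs other than $ab$, and $4$ on all other sets. The left side of
\eqref{eq:ZY} is then $2$ and the right side is $0+1+0+0=1$. As
$\mathbf{V}^{\cF}\in\Gsi$, (b) fails.
\end{IEEEproof}

Recall that a transitive group is primitive if it preserves no partition
of $\cN$ other than the two trivial ones. A Steiner system $S(l-1,l,n)$
is a family of $l$-subsets of $\cN$ such that each $(l-1)$-set lies in
exactly one of them.

\begin{lemma}
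\label{lem:basic}
Let $G$ be admissible and $n\ge8$.
\begin{itemize}
\item[(i)] If $G$ is intransitive, it fixes a point and is
set-transitive on the other points.
\item[(ii)] If $G$ is transitive, it is primitive.
\item[(iii)] $G$ preserves no $S(l-1,l,n)$ with $2\le l\le n-4$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
(i) There is no invariant set $\beta$ with $2\le|\beta|\le n-2$.
Otherwise the pairs inside $\beta$ would form an invariant graph in
which two points of $\beta$ and two points outside it span exactly one
edge. Consequently $G$ has exactly two orbits on points, $\{p\}$ and
$\cN'=\cN\setminus\{p\}$.

Suppose that for some $k$ with $2\le k\le n-2$ the $k$-subsets of $\cN'$
split into two non-empty invariant families. Any $k$-subset of $\cN'$
can be changed into any other by exchanging one point at a time. Hence
there are sets $\kappa ab$ and $\kappa ac$ in different families, where
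$|\kappa|=k-2$. One of the two families contains exactly one of
$\kappa ab$, $\kappa ac$, $\kappa bc$. In its link at $\kappa$, the
vertices $a,b,c,p$ span exactly one edge, a contradiction.

(ii) Suppose that $G$ preserves a non-trivial partition. Its blocks have
equal size. If there are at least three blocks, consider the graph of
pairs lying inside a block. Two points of one block and one point from
each of two others span exactly one edge. If there are two blocks,
consider the family of triples lying inside a block. Its link at a point
is a clique on $n/2-1\ge3$ vertices together with $n/2$ isolated
vertices, which is again not admissible.

(iii) A link of such a system is a perfect matching on $n-l+2\ge6$
vertices. The ends of one edge, with one end from each of two other
edges, span exactly one edge.
\end{IEEEproof}

\subsection{Regular Admissible Graphs}
Admissible graphs are known as (diamond, co-diamond)-free graphs, and
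their structure is studied in \cite{BM02}. We need only the regular
ones, for which we give a direct argument. The \emph{crown} on $2r$
vertices is the complete bipartite graph $K_{r,r}$ with a perfect
matching removed. For $r\ge3$ it is connected, so it determines both its
bipartition and the removed matching.

\begin{lemma}
\label{lem:graph}
Let $L$ be a regular admissible graph on $m\ge6$ vertices that is
neither complete nor edgeless. Then either $m=9$, or $m=2r$ and $L$ or
its complement is $K_{r,r}$ or a crown. In the latter case the degree of
$L$ is $r-1$ or $r$.
\end{lemma}

\begin{IEEEproof}
After taking the complement if necessary, $L$ has a largest independent
set $P$ that is at least as large as every clique. Put $s=|P|$, let $Q$
be the set of the other vertices, and let $d\ge1$ be the degree. Every
graph on six vertices has a triangle or an independent triple, so
$s\ge3$.

Each $v\in Q$ has a neighbor in $P$, by maximality. If $v$ also had two
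non-neighbors in $P$, these four vertices would span exactly one edge.
Thus
\begin{equation}
\label{eq:nbrs}
\text{each $v\in Q$ has at least $s-1$ neighbors in $P$.}
\end{equation}
If $Q$ is independent, regularity gives $|Q|=s$, and \eqref{eq:nbrs}
gives $d\in\{s-1,s\}$. Then $L$ is a crown or $K_{s,s}$.

Otherwise let $vw$ be an edge inside $Q$. By \eqref{eq:nbrs}, $v$ and
$w$ have at least $s-2$ common neighbors in $P$. They cannot have two,
as four vertices would then span five edges. So $s=3$, and $vw$ lies in
a triangle. This triangle is a largest independent set of the
complement, so \eqref{eq:nbrs} applies to it in that graph. Counting the
edges that leave these two triples gives
\begin{equation}
3d\ge2(m-3),\qquad 3(m-1-d)\ge2(m-3).
\end{equation}
Adding, we get $m\le9$. If $m=8$, both $d$ and $7-d$ are at least $4$,
which is impossible. If $m=7$, then $d=3$, which is impossible because
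$md$ is even. If $m=6$, then $L$ or its complement is $2$-regular. That
graph is either a hexagon, which is a crown, or two disjoint triangles,
whose complement is $K_{3,3}$.
\end{IEEEproof}

\subsection{The Admissible Groups}
We show that every admissible group $G$ of degree $n\ge8$ satisfies (c).
With Lemma~\ref{lem:test}, this proves that (b) implies (c). By
Lemma~\ref{lem:basic} we may assume that $G$ is primitive and not
set-transitive.

Let $k$ be the least integer for which $G$ has more than one orbit on
$k$-sets. Taking complements shows that $2\le k\le n/2$. Put
\[
m=n-k+2\ge6 .
\]
Let $\cF$ be an orbit on $k$-sets. Since $G$ is transitive on
$(k-1)$-sets, each of them lies in the same number $d(\cF)$ of members
of $\cF$. The numbers $d(\cF)$ of the different orbits are positive and
add up to $n-k+1=m-1$, and
\begin{equation}
\label{eq:size}
|\cF|=\frac{d(\cF)}{k}\binom{n}{k-1}=\frac{d(\cF)}{m-1}\binom nk .
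\end{equation}
Each link of $\cF$ is a $d(\cF)$-regular graph on $m$ vertices, neither
complete nor edgeless, so Lemma~\ref{lem:graph} applies to it. The links
of $\cF$ are all isomorphic, since $G$ is transitive on $(k-2)$-sets.

Suppose first that $m\ne9$. Then $m=2r$ with $r\ge3$, and every orbit
has $d(\cF)\in\{r-1,r\}$. As $3(r-1)>2r-1$, there are exactly two orbits
$\cF$ and $\cF'$, and their links are complementary. Name them so that
the links of $\cF$ are crowns or copies of $K_{r,r}$.

Three members of $\cF$ inside one $(k+1)$-set would give a triangle in
the link at their intersection. Hence each $(k+1)$-set contains at most
two, and $(n-k)|\cF|\le2\binom{n}{k+1}$. By \eqref{eq:size},
\begin{equation}
\label{eq:density}
\frac{r-1}{2r-1}\le\frac{d(\cF)}{2r-1}\le\frac{2}{k+1}.
\end{equation}
We distinguish three cases.

\emph{Case $k=2$.} Here $\cF$ is an invariant connected bipartite graph
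on $\cN$. So $G$ preserves its bipartition, contrary to primitivity.

\emph{Case $k=3$.} Here $n=2r+1$, so $r\ge4$. By \eqref{eq:density},
$d(\cF)=r-1$. Thus the link of $\cF$ at each point $x$ is a crown; let
$M_x$ be its removed matching. The triples $xyz$ with $x\in\cN$ and
$yz\in M_x$ form a non-empty invariant family disjoint from $\cF$. This
family must be $\cF'$, so $|\cF'|\le nr$. But $d(\cF')=r$, and
\eqref{eq:size} gives
\[
|\cF'|=\frac r3\binom n2=\frac{nr^2}{3}>nr,
\]
a contradiction.

\emph{Case $k\ge4$.} Now \eqref{eq:density} gives $5(r-1)\le2(2r-1)$, so
$r=3$ and $n=k+4$. Since $k\le n/2$, we have $k=4$ and $n=8$.

If instead $m=9$, then $n=k+7$ and $k\le7$. We are therefore left with
\begin{equation}
\label{eq:left}
(n,k)=(8,4)\quad\text{or}\quad 9\le n\le14,\ k=n-7 .
\end{equation}
In particular, the argument is complete for $n\ge15$.

For \eqref{eq:left} we use the classical list of primitive groups of
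small degree \cite{Sims70}, in the following form. Up to relabelling, a
primitive group of degree $8\le n\le14$ that does not contain $A_n$ is
$\PGL_2(7)$ with $n=8$, or is $\PGL_2(8)$ or $\PGaL_2(8)$ with $n=9$, or
is a subgroup of a group in Table~\ref{tab:groups}. The Steiner systems
in the table are the standard ones: the planes of the binary affine
$3$-space, the affine and inversive planes of order three, and the two
small Witt designs; see \cite[Ch.~6]{DM96}. The group $\PSL_2(7)$
preserves a copy of the first, formed by the words of weight four in the
binary extended quadratic residue code of length eight.

\begin{table}[t]
\caption{Overgroups of the remaining primitive groups}
\label{tab:groups}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|l|l}
\hline
$n$ & Group & Invariant Steiner system\\
\hline
8 & $\AGL_3(2)$, $\PSL_2(7)$ & $S(3,4,8)$\\
9 & $\AGL_2(3)$ & $S(2,3,9)$\\
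10 & $\PGaL_2(9)$ & $S(3,4,10)$\\
11 & $M_{11}$ & $S(4,5,11)$\\
12 & $M_{12}$ & $S(5,6,12)$\\
\hline
\end{tabular}

\vspace{2mm}
\begin{tabular}{c|l|l|r}
\hline
$n$ & Group & Order & $\binom{n}{n-8}$\\
\hline
11 & $\AGL_1(11)$ & 110 & 165\\
12 & $\PGL_2(11)$ & 1320 & 495\\
13 & $\AGL_1(13)$, $\PSL_3(3)$ & 156, 5616 & 1287\\
14 & $\PGL_2(13)$ & 2184 & 3003\\
\hline
\end{tabular}
\end{table}

Since $G$ is not set-transitive, it does not contain $A_n$ and is
neither $\PGL_2(8)$ nor $\PGaL_2(8)$. Lemma~\ref{lem:basic}(iii)
excludes the subgroups of the groups in the upper part of the table. For
the lower part, transitivity on $(k-1)$-sets requires
$\binom{n}{k-1}=\binom{n}{n-8}$ to divide $|G|$, but in no row does this
number divide a listed order. Only $\PGL_2(7)$ remains, so (c) holds.

\subsection{Constructions}
It remains to prove that (c) implies (a). The regions depend only on the
orbits of $G$ on subsets. A set-transitive group has the orbits of
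$S_n$, so (a) is the theorem of \cite{CHJW09}. A group of the second
kind in (c) has the orbits of $S_1\times S_{n-1}$, so (a) is the
two-block case of \cite[Thm.~1]{CY16} quoted in the Introduction.

Now let $G=\PGL_2(7)$ act on $\cN=\GF(7)\cup\{\infty\}$. It is
$3$-transitive, hence transitive on $j$-sets for all $j\ne4$. The orbit
of a $4$-set is determined by its cross-ratio $\lambda$, taken up to the
substitutions generated by $\lambda\mapsto1/\lambda$ and
$\lambda\mapsto1-\lambda$. So there are two orbits: $\cA$, with
$\lambda\in\{2,4,6\}$, and $\cB$, with $\lambda\in\{3,5\}$.

The members of $\cA$ that contain $\infty$ are the $21$ sets
$\{\infty,i-t,i,i+t\}$ with $i\in\GF(7)$ and $t\in\{1,2,3\}$. Those of
$\cB$ are the other $14$, namely
\begin{equation}
\label{eq:B}
\{\infty\}\cup(i+D),\quad\{\infty\}\cup(i-D),\qquad D=\{0,1,3\}.
\end{equation}
By transitivity, half of the members of each orbit contain $\infty$, so
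$|\cA|=42$ and $|\cB|=28$. Complementation permutes the orbits. As their
sizes differ, it preserves each of them.

Let $\mathbf{U}^j$ denote the vector with entries $\min(|\alpha|,j)$.

\begin{lemma}
\label{lem:rays}
For $G=\PGL_2(7)$, every $\mathbf{H}\in\Gsi$ is a non-negative
combination of $\mathbf{U}^1,\ldots,\mathbf{U}^8$, $\mathbf{V}^{\cA}$
and $\mathbf{V}^{\cB}$.
\end{lemma}

\begin{IEEEproof}
For $j\ne4$ let $h_j$ be the value of $\mathbf{H}$ on $j$-sets. Let its
two values on $4$-sets be $h_4$ and $h_4-\delta$ with $\delta\ge0$, and
let $\cF\in\{\cA,\cB\}$ be an orbit with value $h_4-\delta$. The entries
of $\mathbf{H}'=\mathbf{H}-\delta\mathbf{V}^{\cF}$ depend only on the
size $j$ of the set, and equal
\[
h'_j=h_j-2\delta\min(j,4).
\]
As in \cite{CHJW09}, we pass to second differences. Put
$c_j=2h'_j-h'_{j-1}-h'_{j+1}$ for $1\le j\le8$, with $h_0=h'_0=0$,
$h_9=h_8$ and $h'_9=h'_8$. Then $\mathbf{H}'=\sum_jc_j\mathbf{U}^j$, and
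we must show that $c_j\ge0$.

For $j\ne4$ we have $c_j=2h_j-h_{j-1}-h_{j+1}$. This is non-negative by
\eqref{eq:mono} for $j=8$ and by \eqref{eq:sub} otherwise; for $j=3,5$
we use an instance of \eqref{eq:sub} whose $4$-set has value $h_4$.
Finally,
\[
c_4=2(h_4-\delta)-h_3-h_5 .
\]
This is non-negative by \eqref{eq:sub}, because $\cF$ has two members
with three common points. Indeed, $\{\infty,0,1,x\}$ lies in $\cA$ for
$x=2,6$ and in $\cB$ for $x=3,5$.
\end{IEEEproof}

Each $\mathbf{U}^j$ is almost entropic, being proportional to the
entropy function of a uniformly chosen word of a Reed--Solomon code of
dimension $j$ \cite{CHJW09}. Since $\Cef$ is a convex cone, it suffices
to realize $\mathbf{V}^{\cB}$ and $\mathbf{V}^{\cA}$.

For $\mathbf{V}^{\cB}$ we combine two extended Hamming codes, much as
two Fano matroids are combined in \cite{LLC24}. Let $\omega\in\GF(8)$
satisfy $\omega^3+\omega+1=0$, and regard $\GF(8)$ as a $3$-dimensional
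space over $\GF(2)$. Choose affine functions $f,f':\GF(8)\to\GF(2)$
independently and uniformly, and put
\begin{equation}
X_\infty=(f(0),f'(0)),\qquad X_i=(f(\omega^i),f'(\omega^{-i})).
\end{equation}
The values of $f$ at $j$ distinct points have entropy $\min(j,4)$,
except on the $14$ affine planes, where the entropy is $3$. The planes
are the seven sets $\{0,\omega^i,\omega^{i+1},\omega^{i+3}\}$ and their
complements. Thus the first components lose one bit exactly on the sets
$\{\infty\}\cup(i+D)$ and their complements. The second components lose
one bit exactly on the sets $\{\infty\}\cup(i-D)$ and their complements.
By \eqref{eq:B} these two families partition $\cB$, so the entropy
function of $\mathbf{X}$ is $\mathbf{V}^{\cB}$.

For $\mathbf{V}^{\cA}$ we use the wheel on $\cN$, in which each
$i\in\GF(7)$ is adjacent to $i-1$, $i+1$ and $\infty$. Let $Z_v$,
$v\in\cN$, be independent uniform bits, and put
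\begin{equation}
\label{eq:wheel}
X_v=\Bigl(Z_v,\ \sum_{w\text{ adjacent to }v}Z_w\Bigr)\in\GF(2)^2 .
\end{equation}
This is the graph code of the wheel, a known object in quantum coding
\cite{GKR02,DP06}, and the rank formula below is the counterpart of the
one for graph states \cite{HEB04}. Let $\rho(\alpha)$ be the rank over
$\GF(2)$ of the submatrix of the adjacency matrix with rows $\alpha$ and
columns $\cN\setminus\alpha$. Conditioning on $Z_\alpha$ gives
\begin{equation}
H(X_\alpha)=|\alpha|+\rho(\alpha).
\end{equation}
The adjacency matrix is symmetric, so
$\rho(\alpha)=\rho(\cN\setminus\alpha)$. Also, $\rho$ is invariant under
the automorphisms $x\mapsto\pm x+i$ of the wheel. Complementation and
these automorphisms preserve $\cA$ and $\cB$, and they reduce every
$4$-set to one of those in Table~\ref{tab:rank}. Hence $H(X_\alpha)=7$
on $\cA$ and $H(X_\alpha)=8$ on $\cB$.

\begin{table}[t]
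\caption{Submatrices of the adjacency matrix of the wheel}
\label{tab:rank}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c|c|c}
\hline
$\alpha$ & Orbit & Columns & Rows & $\rho$\\
\hline
$\infty,0,1,6$ & $\cA$ & $2,3,4,5$ & 1111, 0000, 1000, 0001 & 3\\
$\infty,0,2,5$ & $\cA$ & $1,3,4,6$ & 1111, 1001, 1100, 0011 & 3\\
$\infty,0,3,4$ & $\cA$ & $1,2,5,6$ & 1111, 1001, 0100, 0010 & 3\\
$\infty,0,1,3$ & $\cB$ & $2,4,5,6$ & 1111, 0001, 1000, 1100 & 4\\
\hline
\end{tabular}
\end{table}

For $\beta\in\cB$, the eight bits of $X_\beta$ are therefore independent
and uniform, and they determine every $Z_v$. As $G$ is transitive on
$3$-sets and on $5$-sets, each set of at most three points lies in a
member of $\cB$, and each set of at least five points contains one. So
$H(X_\alpha)=2\min(|\alpha|,4)$ whenever $|\alpha|\ne4$, and the entropy
function of \eqref{eq:wheel} is $\mathbf{V}^{\cA}$. This completes the
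proof of Theorem~\ref{thm:main}.\hfill$\blacksquare$

\section{Discussion}
Together with \cite{ACW16,LLC24}, and with the equality $\Cef=\Si$ for
$n\le3$ \cite{ZY97}, Theorem~\ref{thm:main} decides for every finite
permutation group whether averaging makes the non-Shannon inequalities
redundant. For $n\ge9$, the only group averages that do so are the two
found in \cite{CHJW09} and \cite{CY16}. A high degree of transitivity is
not enough: equality fails for the $5$-transitive Mathieu groups
$M_{12}$ and $M_{24}$. For a network or a secret sharing problem with
such a symmetry group, the symmetry alone thus does not justify
replacing $\Cef$ by $\Si$, although the two may still give the same
answer in a particular problem.

The proof also bounds the size of the gap. For each group of degree at
least eight outside (c), it gives a vector $\mathbf{V}^{\cF}\in\Gsi$,
with value $2$ on all singletons, that violates \eqref{eq:ZY} by $1$.
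When \eqref{eq:ZY} is expanded in joint entropies and like terms are
collected, the absolute values of the coefficients add up to $22$. Every
almost entropic vector therefore differs from $\mathbf{V}^{\cF}$ by at
least $1/22$ in some entry, independently of $n$ and $G$.

We have not determined $\Cgef$ for the groups where it is smaller than
$\Gsi$. For the trivial group and $n\ge4$ it is not polyhedral
\cite{M07b}. It would be interesting to know whether there is a group
for which non-Shannon inequalities are needed but finitely many of them
suffice.

\end{document}
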